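# Almost all sign tensors of fixed order m ≥ 3 have simple E-spectra and simple complementarity Z-spectra

Claude

*Autonomous unpublished manuscript*

**Abstract**

Methods for computing all eigenvalues, or all complementarity Z-eigenvalues, of a tensor rely on finiteness and nondegeneracy properties of generic tensors. Genericity gives no information when the entries come from a small finite set. We fix an order $m\ge3$ and consider a random $n$-dimensional tensor, symmetric or not, whose free entries are independent copies of a centered subgaussian variable of variance one, such as a random sign. For large $n$, we prove that the following holds with probability at least $1-e^{-cn}$. The tensor has exactly $((m-1)^n-1)/(m-2)$ complex eigenlines, all nondegenerate and with distinct nonzero E-eigenvalues. Its complementarity Z-eigenvalues are finite in number, simple, and separated by at least $e^{-Cn}$. For sign tensors the probability bound is optimal up to the constant $c$. As a corollary, all but an exponentially small fraction of the forms of fixed degree $m\ge3$ with coefficients $\pm1$ define smooth hypersurfaces.

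**Keywords** Complementarity Z-eigenvalue · E-eigenvalue · Random tensor · Simple spectrum · Small ball probability

**Mathematics Subject Classification** 15A18 · 15A69 · 60B20 · 90C33

## 1 Introduction

Write $T^m(\mathbb R^n)$ for the real tensors of order $m$ and dimension $n$, and $S^m(\mathbb R^n)$ for the symmetric ones. Throughout, $m\ge3$ is fixed, $d=m-1$ and $[n]=\{1,\dots,n\}$. A tensor $\mathcal A$ defines the polynomial map

$$F(x)=\mathcal Ax^{d}=\Big(\sum_{\alpha\in[n]^d}a_{i\alpha}\,x_{\alpha_1}\cdots x_{\alpha_d}\Big)_{1\le i\le n}$$

and the form $\mathcal Ax^m=x^TF(x)$.

Tensor eigenvalues go back to Lim [11] and Qi [15]. A nonzero $x\in\mathbb C^n$ with $F(x)=\lambda x$ is an eigenvector, and $\mathbb Cx$ is an eigenline. If $x^Tx=1$, then $\lambda$ is an E-eigenvalue. The eigenvector is *degenerate* if

$$F'(x)v-\lambda v\in\mathbb Cx\quad\text{for some }v\notin\mathbb Cx. \tag{1.1}$$

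**Definition 1.1** A tensor has *simple E-spectrum* if every eigenvector is nondegenerate and satisfies $\lambda\ne0$ and $x^Tx\ne0$, and different eigenlines give different values of $\lambda^2/(x^Tx)^{m-2}$.

The last quantity is the square of the E-eigenvalue.

Zeng [20] calls $(\lambda,x)\in\mathbb R\times\mathbb R^n$ a complementarity Z-eigenpair, or CZ-eigenpair, if

$$0\le x\perp \lambda x-F(x)\ge0,\qquad x^Tx=1. \tag{1.2}$$

The pair is *strictly complementary* if no index $i$ has $x_i=F_i(x)=0$.

**Definition 1.2** A tensor has *simple CZ-spectrum* if every CZ-eigenpair is strictly complementary, every CZ-eigenvector is a nondegenerate eigenvector of the principal subtensor on its support, and different CZ-eigenvectors have different CZ-eigenvalues.

The semidefinite algorithm of [20] assumes that the CZ-eigenvalues are finite in number, and it needs a step parameter smaller than their gaps. Nie and Zhang [14] make a similar assumption for real eigenvalues. Such assumptions are usually justified by genericity. Cartwright and Sturmfels [6] counted the eigenvalues of a generic tensor. Hu [10] proved generic nondegeneracy of eigenvectors. Fan, Nie and Zhou [8] proved generic finiteness for the homogeneous eigenvalue complementarity problem. Results of this kind apply almost surely to Gaussian tensors, whose expected number of real eigenvalues was found by Breiding [3].

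They do not apply to discrete data. The tensors with a degenerate eigenvector lie on a hypersurface of degree $n(n-1)d^{\,n-1}$ [1], so the Schwartz–Zippel lemma is useful only if each entry has exponentially many possible values. For *sign tensors*, whose entries are $\pm1$, the generic properties can fail.

**Example 1.1** Let $J=\begin{pmatrix}1&1\\1&1\end{pmatrix}$ and $D=\begin{pmatrix}1&-1\\-1&1\end{pmatrix}$. Consider a sign tensor in $T^3(\mathbb R^n)$ for which the matrix $(a_{ijk})_{j,k\le4}$ equals

$$\begin{pmatrix}J&D\\D&D\end{pmatrix}\ (i=1,2),\qquad \begin{pmatrix}D&J\\D&D\end{pmatrix}\ (i=3,4),\qquad -\begin{pmatrix}J&J\\J&J\end{pmatrix}\ (i>4).$$

Every nonnegative unit vector $(a,a,b,b,0,\dots,0)$ is a CZ-eigenvector with $\lambda=4a$. So the CZ-spectrum contains $[0,2\sqrt2]$. This sign version of [20, Example 1.2] covers a fraction $2^{-16n}$ of all sign tensors of order three.

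**Example 1.2** Let $m\ge3$, and suppose that $a_{i\alpha}=-1$ for all $i\in[n]$ and $\alpha\in\{1,2\}^d$. Then $F(e_1-e_2)=0$, and both $e_1$ and $e_2$ have CZ-eigenvalue $-1$. Neither spectrum is simple. This happens for a fraction at least $2^{-2^dn}$ of the sign tensors, in both the symmetric and the nonsymmetric case.

For matrices, the corresponding question has been studied extensively. Tao and Vu [17] proved that random symmetric matrices with discrete entries typically have simple spectrum. Campos, Jenssen, Michelen and Sahasrabudhe [4] obtained an exponentially small failure probability. Luh and O'Rourke [12] treated nonsymmetric matrices. The closest nonlinear result known to us is Nguyen's bound on the condition number of random polynomial systems [13]. It concerns real zeros of independent forms, and does not cover complex eigenvectors, coincidences between eigenvalues, complementarity, or the dependent equations of a symmetric tensor.

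In this paper we prove the tensor analogue of the simple spectrum theorem, with an exponential probability bound. Let the free entries of a symmetric or nonsymmetric tensor be independent copies of a centered subgaussian variable of variance one. Theorem 3.1 states that, for large $n$ and with probability at least $1-e^{-cn}$, both spectra are simple and the CZ-eigenvalues are $e^{-Cn}$-separated. Simplicity also survives every perturbation of size $e^{-Kn}$ within the same space of tensors. By Example 1.2, the probability bound has the optimal order.

We follow Rudelson and Vershynin [16] in treating nearly sparse vectors separately. We handle arithmetic structure by making the test vectors random, an idea of Tikhomirov [18] developed further in [5]. Tensors raise two additional difficulties.

First, they have exponentially many eigenvectors. We therefore need small ball estimates at scale $e^{-Kn}$ for a *large* constant $K$, and we cannot afford to discard even one equation. For symmetric tensors this is achieved in Lemma 3.6. Second, eigenvectors may be very close to each other or to their conjugates. We deal with this by working with the subspaces they span.

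Section 2 collects notation and elementary tools. The theorem is proved in Sect. 3. Applications are given in Sect. 4, and Sect. 5 concludes.

## 2 Preliminaries

Let $\mathbb T$ be either $T^m(\mathbb R^n)$ or $S^m(\mathbb R^n)$. The *free* entries are all entries in the first case, and those with nondecreasing indices in the second. Fix a real subgaussian variable $\zeta$ with mean zero and variance one. Our random tensor $\mathcal A\in\mathbb T$ has free entries

$$a_\alpha=\zeta_\alpha/k_\alpha, \tag{2.1}$$

where the $\zeta_\alpha$ are independent copies of $\zeta$ and the $k_\alpha$ are deterministic integers in $[1,m!]$. The main case is $k_\alpha=1$. Put $\bar{\mathcal A}=\mathcal A/\sqrt n$, and similarly for other tensors.

The positive constants $c,C$ may change from line to line. They depend on $m$, $\zeta$ and, where present, the parameters $\rho,\beta$. They never depend on $n,\varepsilon,K,K',M$. We assume that $n$ is large in terms of all fixed parameters. *With high probability* means with probability at least $1-e^{-cn}$.

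The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector, matrix or tensor. We write $|t|_{\mathbb Z}=\operatorname{dist}(t,\mathbb Z)$. A subscript $I\subseteq[n]$ denotes restriction to the coordinates, or rows, in $I$. A *frame* of a subspace is a matrix whose columns form an orthonormal basis of it.

For a tensor $T$ of order $d$, put $(\mathcal AT)_i=\sum_\alpha a_{i\alpha}T_\alpha$. For fixed unit vectors $u_j$, the variable $\langle\mathcal A,u_1\otimes\dots\otimes u_m\rangle$ is subgaussian. A union bound over $1/(2m)$-nets shows that the event

$$\Omega=\Big\{\max_{\|u_j\|=1}\langle\bar{\mathcal A},u_1\otimes\dots\otimes u_m\rangle\le C\Big\}$$

has probability at least $1-e^{-n}$. On $\Omega$,

$$\|\bar{\mathcal A}T\|\le C\|T\|\qquad(T\in W^{\otimes d},\ \dim W\le8). \tag{2.2}$$

Let $1\le r\le4$, $H=S^d(\mathbb R^r)$ and $s=\dim H$. We also regard elements of $H$ as multilinear forms. For $X\in\mathbb R^{n\times r}$ and $\mathcal B\in\mathbb T$, define $\mathcal B[X]\in H^n$ by

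$$\langle\mathcal B[X]_i,\tau\rangle=(\mathcal B\,X^{\otimes d}\tau)_i\qquad(\tau\in H).$$

Thus $\mathcal B[X]$ records the map $x\mapsto\mathcal Bx^d$ on the column space of $X$. On $\Omega$, the map $X\mapsto\bar{\mathcal A}[X]$ is $C$-Lipschitz on bounded sets.

Suppose that the singular values of $X$ lie in $[c,C]$. A well-conditioned change of basis takes its columns to $e_1,\dots,e_r$, where $\mathcal B[X]$ merely selects and averages entries. Hence the nonzero singular values of $\mathcal B\mapsto\mathcal B[X]$ lie between two constants. In the nonsymmetric case the range is $H^n$. In the symmetric case it consists of those $Y$ for which $X^TY\in\mathbb R^r\otimes H$ is fully symmetric. We denote the dimension of the range by $N$. It does not depend on $X$, and

$$sn-C\le N\le sn. \tag{2.3}$$

A sequence $z_1,\dots,z_n\in\mathbb R^r$ is *$\rho$-spread* if $\sum\|z_i\|^2\le n/\rho$ and, for each unit vector $\theta$, at least $\rho n$ indices satisfy $|\theta^Tz_i|\ge\rho$. A matrix $X$ is $\rho$-spread if the rows of $\sqrt nX$ are.

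Call $i$ *flat* if $\|z_i\|\le2/\rho$, and call a tuple flat if all its indices are. At most $\rho n/4$ indices of a $\rho$-spread sequence are not flat. For any multilinear form $\sigma$ on $\mathbb R^r$, taking $\theta$ to be a top singular vector of its first flattening gives

$$\|\sigma(z_i,\cdot,\dots,\cdot)\|\ge\rho\|\sigma\|/2\quad\text{for at least }\rho n/2\text{ flat indices }i. \tag{2.4}$$

We need two interpolation formulas, valid over $\mathbb R$ or $\mathbb C$. Let $\ell^Tx=1$. The symmetric tensor $\mathcal E$ defined by

$$\mathcal Ey^m=(\ell^Ty)^d\big(m\,g^Ty-d\,(g^Tx)\,\ell^Ty\big) \tag{2.5}$$

satisfies $\mathcal Ex^d=g$, and $\mathcal Ey^d=0$ whenever $\ell^Ty=0$.

Suppose also that $g^Tx=\ell_1^Tx=0$ and $\ell_1^Tv=1$. The symmetric tensor defined by

$$\mathcal Ey^m=\tfrac m2(\ell^Ty)^{m-2}(\ell_1^Ty)\big(2g^Ty-(g^Tv)\,\ell_1^Ty\big) \tag{2.6}$$

satisfies $\mathcal Ex^d=0$, and the derivative of $\mathcal Ey^d$ at $x$ in the direction $v$ is $g$. Moreover $\mathcal Ey^d=0$ whenever $\ell^Ty=\ell_1^Ty=0$.

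The next lemma is Vitushkin's covering bound (see [19]), with the dependence on the dimension made explicit.

**Lemma 2.1** *Let $Z$ have dimension at most $e$ and lie in a ball of radius $O(1)$ in $\mathbb R^k$. Suppose that $Z$ is a coordinate projection of a set defined by a Boolean combination of $O(n)$ polynomial sign conditions, of degree $O(1)$, in $O(n)$ variables. Then, for $0<\varepsilon\le1$, it can be covered by $C^n\varepsilon^{-e}$ sets of diameter $\varepsilon$.*

**Proof** The sign conditions of $a$ polynomials of degree at most $\Delta$ in $b$ variables have at most $5^a(2\Delta)^b$ connected components in total [2]. So every section of $Z$ by a coordinate affine subspace has at most $C^n$ components.

Take a cubical grid of side $\varepsilon/\sqrt k$. After a generic shift, no grid plane of codimension greater than $e$ meets $Z$. For each closed cube meeting $Z$, choose a face of least dimension meeting $Z$. Its relative boundary misses $Z$, so its relative interior contains a component of the section of $Z$ by its affine hull. Each grid plane thus contains at most $C^n$ chosen faces, and each face belongs to at most $2^k$ cubes.

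By volume comparison, the number of grid planes of codimension $1\le j\le e$ meeting the ball is at most

$$\binom kj\big(C\sqrt{k/j}/\varepsilon\big)^j\le C^n\varepsilon^{-e}.$$

Summing over $j$, including the single plane with $j=0$, proves the lemma. □

## 3 Simplicity of the spectra

### 3.1 Witnesses of failure

If a spectrum of $\mathcal B\in\mathbb T$ is not simple, then $\mathcal B$ has a *witness*. This is a list of at most four vectors of one of the following types.

- **(E1)** Representatives of distinct eigenlines forming a set closed under conjugation. Either one of them has $\lambda=0$ or $x^Tx=0$, or two have the same value of $\lambda^2/(x^Tx)^{m-2}$.- **(E2)** Vectors $x,v$ as in (1.1), with $x^Tx\ne0$. If the line $\mathbb Cx$ is real, both are chosen real. Otherwise $\bar x,\bar v$ are added to the list.
- **(C1)** A CZ-eigenvector that is not strictly complementary.
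- **(C2)** A CZ-eigenvector $x$ with support $P$, and a real unit vector $v\perp x$ supported in $P$, satisfying (1.1) for the principal subtensor on $P$.
- **(C3)** CZ-eigenvectors $x\ne y$ with the same CZ-eigenvalue.

The *span* $W$ of a witness is the real span of the real and imaginary parts of its vectors. A witness is *independent* if its vectors are linearly independent. Types (C1)–(C3) are always independent.

**Lemma 3.1** *For a witness of type (E1) or (E2), there is a subspace $U\subseteq S^d(W)$ with $\mathcal BU\subseteq W$ and $\dim W\le\dim U\le4$. If the witness is not independent, then $\dim U>\dim W$.*

**Proof** Take the complex span of the tensors $x^{\otimes d}$ and, in type (E2), of the derivatives of $(x+tv)^{\otimes d}$ at $t=0$, including conjugates. Let $U$ consist of the real tensors in this span. Then $\mathcal BU\subseteq W$.

Choose a linear form $\ell$ that vanishes on none of the listed eigenlines. For a form $f$, record the values of $f/\ell^{\deg f}$ at these lines and its derivatives in the listed directions. The records lie in an algebra $\mathcal R$ that is a product of copies of $\mathbb C$ or $\mathbb C[t]/(t^2)$. Its dimension is the length of the list.

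The image $L$ of the linear forms has dimension $\dim W$, contains $1$, and generates $\mathcal R$. The image of the forms of degree $d$ is $L^d$, of dimension $\dim U$. We have $L\subseteq L^2\subseteq L^d$. If $L^d=L$, then $L$ is a subalgebra. Hence $L=\mathcal R$ and the witness is independent. □

We treat (C2) and (C3) together. In (C3), write $y=x+hv$ with $\|v\|=1$ and $h>0$. In (C2), put $y=x$ and $h=0$. In both cases $|x^Tv|\le1/\sqrt2$. Let $P,P'$ be the supports of $x,y$, and put

$$T_1=x^{\otimes d},\qquad T_2=\big((x+hv)^{\otimes d}-x^{\otimes d}\big)/h,$$

taking the limit if $h=0$. On the coordinates in $P\cap P'$,

$$\mathcal BT_1=\lambda x,\qquad \mathcal BT_2=\lambda v+\nu x, \tag{3.1}$$

where $\nu=0$ in (C3) and $\nu=x^T\mathcal BT_2$ in (C2).

Every witness now admits a partition of $[n]$ into at most four sets $I_j$, and subspaces $U_j\subseteq S^d(W)$, such that

$$(\mathcal BU_j)_{I_j}\subseteq W_{I_j},\qquad \dim U_j\ge\dim W_{I_j}. \tag{3.2}$$

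For (E1) and (E2), use Lemma 3.1 with a single part. For (C2) and (C3), use $P\cap P'$, $P\setminus P'$, $P'\setminus P$ and the rest, with the spaces $\operatorname{span}(T_1,T_2)$, $\mathbb Rx^{\otimes d}$, $\mathbb Ry^{\otimes d}$ and $0$. For (C1), use the support and its complement.

**Lemma 3.2** *The pairs $(\mathcal B,W)$ in which $W$ is the span of an independent witness of $\mathcal B$ form a semialgebraic set of dimension less than $\dim\mathbb T$.*

**Proof** For (E1) and (E2) we count over $\mathbb C$. The configurations in question are fixed by conjugation combined with a permutation, so their real dimension is at most this complex dimension.

By (2.5), the values of $F$ at $k$ independent vectors can be prescribed freely. Thus $k$ eigenpairs, modulo scaling, have $kn$ parameters and impose $kn$ independent affine conditions on $\mathcal B$. The additional equation in (E1) removes a parameter.

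In (E2), the flag $\mathbb Cx\subset\operatorname{span}(x,v)$ has $2n-3$ parameters. The condition $F(x)\in\mathbb Cx$ has codimension $n-1$. By (2.6) and $x^Tx\ne0$, condition (1.1) has further codimension $n-1$. For two flags with independent vectors, the conditions are independent, because $\ell$ and $\ell_1$ can be chosen to vanish on the other flag. The same count in a principal subtensor handles (C2).

In (C1) there are $|P|$ parameters and $|P|+1$ conditions. In (C3) there are $|P|+|P'|-1$ parameters and $|P|+|P'|$ conditions. These conditions are independent by (2.5). □

### 3.2 Witnesses are spread

**Lemma 3.3** *There is $\delta>0$ such that the following holds with high probability. If $W$ has dimension at most four and is supported on at most $\delta n$ coordinates, then every unit $T\in S^d(W)$ satisfies $(\mathcal AT)_i\ge\delta$ for at least $\delta n$ indices $i$.*

**Proof** Fix $T$. For $i$ outside the support, the variables $(\mathcal AT)_i$ are independent and centered. Their variances are bounded below and their fourth moments are bounded above. So each is at least $2c$ with probability bounded below. By Chernoff's inequality, after decreasing $c$, at least $2cn$ of them are at least $2c$, except with probability $e^{-cn}$.

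The admissible tensors have a net of any fixed small mesh with at most $\binom n{\lfloor\delta n\rfloor}C^{\delta n+1}$ elements. This is at most $e^{cn/2}$ for small $\delta$. Take a union bound and use (2.2) to pass from the net to all $T$. □

For a subspace $W$ of dimension at most four with frame $X$, let

$$S=S(W)=\{i:\|X_i\|>n^{-1/4}\}.$$

Then $|S|\le4\sqrt n$. For $T\in S^d(W)$, write $T=T^\circ+T^\flat$, where $T^\circ$ is the part supported on $S\times\dots\times S$. The next lemma excludes systems with substantially more equations than unknowns.

**Lemma 3.4** *For each $\beta\in(0,1)$ there is $\varepsilon>0$ with the following property. The probability that $\Omega$ holds and the objects below exist is at most $e^{-n}$.*

*The objects are a subspace $W$, a partition of $[n]\setminus S(W)$ into at most five sets $I_j$, and subspaces $U_j\subseteq S^d(W)$ and $V_j\subseteq\mathbb R^{I_j}$. All the subspaces have dimension at most four, and:*

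*(a) for unit $w\in W$ and unit $T\in U_j$, both $w_{I_j}$ and $(\bar{\mathcal A}T)_{I_j}$ are within $\varepsilon$ of $V_j$;*

*(b) $\|T^\flat\|+\|(\bar{\mathcal A}T)_{I_j}\|\ge\beta$ for unit $T\in U_j$;*

*(c) $\sum_j|I_j|(\dim U_j-\dim V_j)\ge\beta n$.*

**Proof** Let $X$ and $Q_j$ be frames of $W$ and $V_j$. Choose an orthonormal basis $T_{ja}=X^{\otimes d}\tau_{ja}$ of $U_j$ whose parts $T_{ja}^\flat$ are orthogonal, and put $t_{ja}=\|T^\flat_{ja}\|$. By (a) there are bounded $L_j$ and $b_{ja}$ such that $\|X_{I_j}-Q_jL_j\|\le2\varepsilon$ and

$$\|(\bar{\mathcal A}T_{ja})_{I_j}-Q_jb_{ja}\|\le\varepsilon. \tag{3.3}$$

By (b), for small $\varepsilon$ and each $j$, the vectors $b_{ja}$ with $t_{ja}\le\beta/2$ form a matrix with least singular value at least $\beta/4$.

Call a list of objects a *candidate* if it satisfies (c) and the properties in the preceding paragraph other than (3.3). This notion does not involve $\mathcal A$. Group the candidates by $S$, the partition, the dimensions, and cells of diameter $\varepsilon$ for $(X_S,\tau,t,L,b)$. These last data have $O(\sqrt n)$ coordinates, so there are at most $7^n$ classes.

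*Counting candidates.* Fix a class and condition on the entries $a_{i\alpha}$ with $\alpha\in S^d$. We may assume that they are compatible with $\Omega$. On $\Omega$, (3.3) implies

$$\|(\bar{\mathcal A}T^\circ_{ja})_{I_j}-Q_jb_{ja}\|\le C(t_{ja}+\varepsilon).$$

This inequality involves only the conditioned entries. Discard the candidates that violate it.

Within the class, $\bar{\mathcal A}T^\circ_{ja}$ and $b_{ja}$ vary by $O(\varepsilon)$. Thus $Q_jb_{ja}$ is confined to a ball of radius $C(t_{ja}+\varepsilon)$. Complete the $b_{ja}$ with $t_{ja}\le\beta/2$, for one member of the class, to a well-conditioned basis. Covering the image of each basis vector under $Q_j$, we obtain a $C\varepsilon$-net of the remaining candidates of size at most

$$C^n\prod_j\Big(\varepsilon^{-\dim V_j}\prod_a(t_{ja}+\varepsilon)\Big)^{|I_j|}. \tag{3.4}$$

The factors with $t_{ja}>\beta/2$ only change $C$.

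*The probability for one candidate.* Fix a member of the net and put $G_I=X_I^TX_I$. Let $J\subseteq S^c$ be a uniformly random set of size $\lfloor\beta n/10\rfloor$. On the range of $G_{S^c}$, the Cauchy–Binet formula gives $\mathbb E\det G_J\ge c\det G_{S^c}$. Since $G_J\preceq G_{S^c}$, some $J$ satisfies $G_J\succeq cG_{S^c}$. Expanding tensor powers gives

$$(G_S+G_J)^{\otimes d}-G_S^{\otimes d}\succeq c\big(I-G_S^{\otimes d}\big).$$

So every $T\in S^d(W)$ has norm at least $c\|T^\flat\|$ on $\Delta=(S\cup J)^d\setminus S^d$.

Condition further on all free entries except the $a_{i\alpha}$ with $i\notin S\cup J$ and $\alpha\in\Delta$. In both models, the vectors $Z_i=((\mathcal AT_{ja})_i)_a$, for $i\in I_j\setminus J$, are now independent. Their covariances dominate $c\operatorname{diag}(t_{ja}^2)$. Each is a sum of independent terms with coefficients $O(n^{-1/4})$. Replacing these terms one at a time by Gaussians gives, uniformly in $y$,

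$$\mathbb E\,e^{-\|Z_i-y\|^2/\varepsilon^2}\le C\prod_a\frac{\varepsilon}{t_{ja}+\varepsilon}+O(\varepsilon^{-3}n^{-1/4}).$$

The error term is absorbed for large $n$. By Markov's inequality, (3.3) with $C\varepsilon$ in place of $\varepsilon$ has probability at most

$$C^n\varepsilon^{-4|J|}\prod_{j,a}\Big(\frac{\varepsilon}{t_{ja}+\varepsilon}\Big)^{|I_j|}.$$

Multiply by (3.4), sum over the classes and use (c). The result is at most $C^n\varepsilon^{\beta n/2}$, which is at most $e^{-n}$ for small $\varepsilon$. □

**Proposition 3.1** *There is $\rho>0$ such that, with high probability, every witness of every $\mathcal B\in\mathbb T$ with $\|\mathcal B-\mathcal A\|\le1$ is independent, and the frames of its span are $\rho$-spread.*

**Proof** We work on $\Omega$ and the event of Lemma 3.3. In this proof, the constants and the values of $\beta$ do not depend on $\rho$, which is chosen last. Replacing $\bar{\mathcal B}$ by $\bar{\mathcal A}$ causes errors $o(1)$.

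*Types (E1) and (E2).* If $|I|\ge(1-\delta/2)n$, then Lemma 3.3 and (2.2) give

$$\|(\bar{\mathcal A}T)_I\|\ge c\|T^\circ\|-C\|T^\flat\|.$$

So condition (b) of Lemma 3.4 holds on such a set $I$ for a fixed $\beta$.

If the witness is not independent, take $I_1=S^c$, $V_1=W_{I_1}$ and $U_1=U$ from Lemma 3.1. This system is excluded by Lemma 3.4.

If the frames are not $\rho$-spread, there is a unit $w\in W$ for which

$$I_0=\{i:|w_i|\ge\rho/\sqrt n\}\quad\text{has fewer than }\rho n\text{ elements}. \tag{3.5}$$

On $I_0\setminus S$, take $U_0=0$ and let $V_0$ be the restriction of $W$. On $I_1=[n]\setminus(I_0\cup S)$, take $U_1=U$ and $V_1=(W\cap w^\perp)_{I_1}$. Then (a) holds with error $C\rho+o(1)$, and the sum in (c) is at least $|I_1|-4|I_0|\ge n/2$. For small $\rho$, Lemma 3.4 excludes this too.

*A single CZ-eigenvector.* Suppose that fewer than $\rho_1n$ coordinates of a CZ-eigenvector $x$ are at least $\rho_1/\sqrt n$. Let $x'$ be the part of $x$ on these coordinates, so that $\|x-x'\|\le\rho_1$. For small $\rho_1$, Lemma 3.3 gives $\delta n/2$ other indices with $(\mathcal Ax'^{\,d})_i\ge\delta/2$. At these indices,

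$$(\mathcal Bx^d)_i\le\lambda x_i\le C\rho_1.$$

For small $\rho_1$ this contradicts $\|\mathcal Ax'^{\,d}-\mathcal Bx^d\|\le C\rho_1\sqrt n+1$. Hence all CZ-eigenvectors are $\rho_1$-spread for a fixed $\rho_1$. This settles (C1).

*Types (C2) and (C3).* Put $\phi=\mathbf 1_{S^c}/\sqrt n$. Since $x,y$ are nonnegative and spread, $\phi^Tx\ge c$ and $\phi^Ty\ge c$. Contraction with $d-1$ copies of $\phi$ sends

$$T_1\mapsto(\phi^Tx)^{d-1}x,\qquad T_2\mapsto(\phi^Ty)^{d-1}v+O(1)\,x.$$

It involves no entry indexed by $S^d$. Therefore $T=\theta_1T_1+\theta_2T_2$ satisfies $\|T^\flat\|\ge c\|\theta\|$, while $\|T\|\le C\|\theta\|$. This gives (b) for all the spaces in (3.2).

Suppose that (3.5) holds, and complete $w$ to an orthonormal basis $w,w'$ of $W$. For small $\rho$, spreadness of $y$ gives $|y^Tw'|\ge c$. If $i\notin I_0$ and $y_i=0$, it follows that $|w_i'|\le C\rho/\sqrt n$, and then $x_i<\rho_1/\sqrt n$. Consequently $I_1=(P\cap P')\setminus(I_0\cup S)$ has at least $\rho_1n/2$ elements.

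Treat $I_0\setminus S$ as before, and remove $I_0\cup S$ from the four parts in (3.2). On $I_1$ take $V_1=\mathbb Rw'_{I_1}$. On the other parts take the restrictions of $W$. By (3.1), condition (a) holds with error $C\rho+o(1)$. The sum in (c) is at least $\rho_1n/2-2\rho n$. Lemma 3.4 again applies for small $\rho$. □

### 3.3 A small ball estimate

Define

$$\mathcal L(X,\varepsilon)=\sup_Y\mathbb P\big(\Omega\text{ and }\|\bar{\mathcal A}[X]-Y\|\le\varepsilon\big).$$

We show that $\mathcal L(X,\varepsilon)\le C^n\varepsilon^N$ at exponentially small scales, for all spread matrices outside a very small exceptional set.

In this subsection, $u_1,\dots,u_n\in\mathbb R^r$ is a fixed $\rho$-spread sequence with $\|u_i\|\le1$. The variables $t_i$ are independent chi variables with between one and four degrees of freedom. Put $z_i=t_iu_i$, and let $X$ have rows $z_i/\sqrt n$.

For a tuple $\alpha$, write $\sigma(z_\alpha)=\sigma(z_{\alpha_1},z_{\alpha_2},\dots)$. For $B\subseteq[n]^d$ and $\tau\in H$, put

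$$\phi_B(\tau)=|B|^{-1}\sum_{\alpha\in B}\cos\big(2\pi\tau(z_\alpha)\big).$$

**Lemma 3.5** *Fix $M,K'\ge1$ and put $R=e^{Mn}$. There are $\gamma>0$ and a sequence $\kappa_n\to0$, depending on $M,K'$ but not on $u$, and a family of at most $C$ sets $B\subseteq[n]^d$ of size at least $cn^d$, with the following property. With probability at least $1-e^{-K'n}$, either $z$ is not $\rho$-spread or both statements below hold.*

*(a) For $1\le k\le m$ and every $k$-linear form with $\|\sigma\|\le R^3$, at least $cn^k$ flat tuples satisfy $|\sigma(z_\alpha)|_{\mathbb Z}\ge c\min(\|\sigma\|,\gamma)$.*

*(b) For every $\tau\in H$ with $n\le\|\tau\|\le R^3$, some $B$ in the family has $|\phi_B(\tau)|\le\kappa_n$.*

**Proof**

(a) By applying (2.4) $k-1$ times, it suffices to treat linear forms $\theta$ with $\|\theta\|\le R^4$. If $\|\theta\|\le\rho/4$, then $|\theta^Tz_i|_{\mathbb Z}=|\theta^Tz_i|$ for flat $i$, and spreadness of $z$ gives the claim.

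For larger $\theta$, choose $\lceil\rho n\rceil$ indices with $|\theta^Tu_i|\ge\rho^2/4$. Each $t_i$ has a bounded unimodal density, so $\mathbb P(|\theta^Tz_i|_{\mathbb Z}\le2\gamma)\le C\gamma$ for these indices. The probability that at least $\rho n/4$ of them satisfy this inequality is at most $2^n(C\gamma)^{\rho n/4}$.

Take a union bound over a $\gamma\rho/2$-net of the relevant $\theta$, which has at most $e^{CMn}$ points. For small $\gamma$, the total is at most $e^{-K'n}/2$. Outside this event, after removing nonflat indices, every $\theta$ in this range has at least $\rho n/2$ flat indices with $|\theta^Tz_i|_{\mathbb Z}\ge\gamma$.

(b) Divide the unit ball of $\mathbb R^r$ into a bounded number of cells of small fixed diameter. Call a cell popular if it contains $u_i$ for at least $cn$ indices, with $c$ so small that the other cells account for fewer than $\rho n/2$ indices. In each popular cell choose $d$ disjoint index sets of a common size $n_1\ge cn$. The family consists of all products $B=J_1\times\dots\times J_d$ in which $J_k$ is the $k$th set of a popular cell.

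By (2.4) applied to $u$, each $\tau$ has a set $B$ on which $|\tau(u_\alpha)|\ge c\|\tau\|$. Fix such $\tau$ and $B$, with $\|\tau\|\ge n$, and fix an integer $h$. Consider a sub-box of $B$ with $h$ indices on each side. We claim that its $h^d$ phases

$$\tau(z_\alpha)=\tau(u_\alpha)\,t_{\alpha_1}\cdots t_{\alpha_d}\pmod1$$

converge jointly to independent uniform variables, uniformly in all choices.

Indeed, a fixed nontrivial integer combination of the phases is a homogeneous multilinear polynomial with a coefficient tending to infinity. Choose a variable $t_i$ in that monomial. The coefficient of $t_i$ tends to infinity in absolute value in probability, by induction on the degree and boundedness of the densities. Integrating over $t_i$, the Riemann–Lebesgue lemma shows that the corresponding Fourier coefficient tends to zero. Weyl's criterion proves the claim.

Hence, for fixed $\kappa$ and large $n$, the sum $\Sigma$ of the cosines over this sub-box satisfies $\mathbb Ee^{\pm\kappa\Sigma}\le2e^{\kappa^2h^d/2}$. We now use Hoeffding's averaging argument [9]. Permute each $J_k$ at random and cut out $g=\lfloor n_1/h\rfloor$ sub-boxes with disjoint indices. Their sums are independent, and the average of their total over the permutations is $gh^d\phi_B(\tau)$. Jensen's and Markov's inequalities give

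$$\mathbb P(|\phi_B(\tau)|>\kappa)\le2\big(2e^{-\kappa^2h^d/2}\big)^{g}.$$

Since $d\ge2$ and $h$ is arbitrary, this probability is smaller than every fixed exponential in $n$.

When $z$ is spread, $\phi_B$ is $C$-Lipschitz. A union bound over a $1/n$-net therefore proves (b) with any fixed positive bound in place of $\kappa_n$. Letting this bound decrease sufficiently slowly proves (b). □

For $\alpha\in[n]^d$, let $p_\alpha\in H$ be the symmetrization of $z_{\alpha_1}\otimes\dots\otimes z_{\alpha_d}$. For $\xi\in H^n$, define $\Psi\xi\in\mathbb T$ by

$$(\Psi\xi)_{i\alpha}=\langle\xi_i,p_\alpha\rangle+z_i^Tq_\alpha. \tag{3.6}$$

Here $q_\alpha=0$ in the nonsymmetric case, and in the symmetric case

$$q_\alpha=\sum_{k=1}^d\xi_{\alpha_k}(z_{\alpha_1},\dots,\widehat{z_{\alpha_k}},\dots,z_{\alpha_d},\cdot)\in\mathbb R^r.$$

Up to a factor $1$ or $m$, the map $n^{-d/2}\Psi$ is the adjoint of $\mathcal B\mapsto\mathcal B[X]$. For spread $z$, its range $\mathcal T$ has dimension $N$, and its nonzero singular values lie in $[c,C]$. In the symmetric case, the description of the range in Sect. 2 gives

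$$\ker\Psi=\{(\Lambda z_i)_i:\ \Lambda\in\mathbb R^r\otimes H,\ \Lambda\perp S^m(\mathbb R^r)\}. \tag{3.7}$$

Put $\mathsf D(\Xi)=\sum_{\alpha\in[n]^m}|\Xi_\alpha|_{\mathbb Z}^2$. The following lemma describes the elements of $\mathcal T$ that are close to integer tensors.

**Lemma 3.6** *Suppose that $z$ is $\rho$-spread and satisfies Lemma 3.5(a),(b). Let $\Xi\in\mathcal T$ satisfy $\|\Xi\|\le R$ and $\mathsf D(\Xi)\le Mn^2$. Then $\Xi=\Psi\xi$ for some $\xi$ with $\|\xi\|\le R^2$ and*

$$n^d\sum_i\min(\|\xi_i\|^2,\gamma^2)\le C\,\mathsf D(\Xi). \tag{3.8}$$

**Proof** Choose a preimage $\xi$ with $\|\xi\|\le R$. In the nonsymmetric case, apply (a) to each $\xi_i$. We now treat the symmetric case.

*Step 1. Short sums have well-distributed first components.* Put $\omega_\alpha=(p_\alpha,q_\alpha)$, and define on $H\times\mathbb R^r$ the even subadditive function

$$\operatorname{err}(p,q)=\Big(\frac1n\sum_i\big|\langle\xi_i,p\rangle+z_i^Tq\big|_{\mathbb Z}^2\Big)^{1/2}.$$

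The average of $\operatorname{err}(\omega_\alpha)^2$ is $\mathsf D(\Xi)/n^m\le M/n$.

Choose an integer $l=o(n)$ with $l\ge\sqrt n$ and $l\log(1/\kappa_n)/n\to\infty$. Add $[n]^d$ to the family of sets $B$. From each $B$, draw $l$ independent uniform tuples $\alpha$, and add all the resulting $\omega_\alpha$ with independent random signs. The sum $\omega=(p,q)$ satisfies

$$\mathbb E\|p\|^2\le Cl,\qquad \mathbb E\operatorname{err}(\omega)^2\le CMl/n=o(1). \tag{3.9}$$

For the second bound, write each column $(\Xi_{i\alpha})_i$ as an integer vector plus an error. The random signs remove the cross terms between the errors.

The characteristic function of $p$ at $2\pi\tau$ is $\prod_B\phi_B(\tau)^l$. For $\|\tau\|\le n$, its modulus is at most $\exp(-cl\min(\|\tau\|^2,\gamma^2))$, by (a) applied to $2\tau$. For $n\le\|\tau\|\le R^2$, it is at most $\kappa_n^l$. With $h=R^{-2}$, Esseen's inequality [7] gives

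$$\sup_y\mathbb P(\|p-y\|\le2h)\le Ch^s\int_{\|\tau\|\le1/h}\prod_B|\phi_B(\tau)|^l\,d\tau\le C(h/\sqrt l)^s. \tag{3.10}$$

Let $\Gamma$ consist of those values of $\omega$, and those $\omega_\alpha$, that have $\|p\|\le C\sqrt l$ and $\operatorname{err}\le C\sqrt{Ml/n}$. By (3.9), we may arrange that $\mathbb P(\omega\in\Gamma)\ge1/2$. By Markov's inequality, $\Gamma$ also contains $\omega_\alpha$ for all but $o(n^d)$ tuples.

Write $p(\Gamma)$ for the set of first components. By (3.10), a maximal $2h$-separated subset of $p(\Gamma)$ has at least $c(\sqrt l/h)^s$ points. So the $h$-neighborhood of $p(\Gamma)$ has volume at least $cl^{s/2}$.

*Step 2. The set $\Gamma$ is close to the graph of a linear map.* Choose $\omega_1,\dots,\omega_s\in\Gamma$ whose first components have maximal absolute determinant. Every point of $p(\Gamma)$ has coordinates in $[-1,1]$ in this basis. The volume bound therefore shows that the basis has least singular value at least $c\sqrt l$.

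Let $\Lambda:H\to\mathbb R^r$ be the linear map whose graph contains $\omega_1,\dots,\omega_s$. Then $\|\Lambda\|\le n^CR$. Let

$$\eta=\max_{(p,q)\in\Gamma}\|q-\Lambda p\|,$$

and let $\omega_0$ attain the maximum.

For $j=1,2,\dots$, subtract from $3j\omega_0$ an integer combination of $\omega_1,\dots,\omega_s$, with coefficients of size at most $3j$, so that the result $\omega^{(j)}$ has first component of norm at most $C\sqrt l$. The $h$-neighborhoods of the sets $p(\Gamma+\omega^{(j)})$ lie in a common ball of radius $C\sqrt l$. Each has volume at least $cl^{s/2}$, so two of them with $j\le C$ intersect.

Taking a difference, we obtain a sum $(p^*,q^*)$ of at most $C$ elements of $\pm\Gamma$ with

$$\|p^*\|\le2h,\qquad \|q^*-\Lambda p^*\|\ge3\eta-2\eta=\eta.$$

We have $\operatorname{err}(p^*,q^*)=o(1)$ and $|\langle\xi_i,p^*\rangle|\le2/R$. Hence $\operatorname{err}(0,q^*)=o(1)$. Since $\|q^*\|\le n^CR$, property (a) forces $\|q^*\|=o(1)$. Also $\|\Lambda p^*\|=o(1)$. Thus $\eta=o(1)$, and

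$$q_\alpha=\Lambda p_\alpha+o(1)\quad\text{for all but }o(n^d)\text{ tuples }\alpha. \tag{3.11}$$

*Step 3. The entries of $\Xi$ are small on a large box.* Write $\alpha=(j,\alpha')$ with $\alpha'\in[n]^{d-1}$. For fixed $\alpha'$, every term of $q_\alpha-\Lambda p_\alpha$ other than $\xi_j(z_{\alpha'},\cdot)$ is linear in $z_j$. So, for all but $o(n^{d-1})$ tuples $\alpha'$, there is a linear map $L_{\alpha'}$ such that

$$\xi_j(z_{\alpha'},\cdot)=L_{\alpha'}z_j+o(1)\quad\text{for all but }o(n)\text{ indices }j.$$

Among these tuples, choose flat ones whose tensor products form a well-conditioned basis of $(\mathbb R^r)^{\otimes(d-1)}$. This can be done greedily: at each stage, apply (2.4) repeatedly to a unit form that vanishes on the products already chosen.

It follows that $\xi_j=\Lambda'z_j+o(1)$ for one linear map $\Lambda'$ and all $j\in G$, where $G$ consists of all but $o(n)$ of the flat indices. Therefore

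$$\Xi_\alpha=\sigma(z_\alpha)+o(1)\qquad(\alpha\in G^m)$$

for an $m$-linear form $\sigma$. By (2.4), $\|\sigma\|\le CR$. Since $\mathsf D(\Xi)=o(n^m)$, property (a) gives $\|\sigma\|=o(1)$. All entries of $\Xi$ on $G^m$ are thus less than $1/2$ in absolute value, and their squares sum to at most $\mathsf D(\Xi)$.

*Step 4. Choosing the preimage.* The matrix $X_G$ is well conditioned. Applying the singular value bound to the map (3.6) on the index set $G$, we find $\xi'\in H^G$ that represents $\Xi$ on $G^m$ and satisfies

$$n^d\|\xi'\|^2\le C\mathsf D(\Xi).$$

By (3.7) on $G$, the difference $\xi_G-\xi'$ extends to an element of $\ker\Psi$ of norm at most $C\sqrt nR$. Subtracting it, we may assume that $\xi_G=\xi'$ and $\|\xi\|\le R^2$. For this preimage,

$$\sum_{i\in[n]}\sum_{\alpha\in G^d}(z_i^Tq_\alpha)^2\le Cn^d\|\xi'\|^2\le C\mathsf D(\Xi).$$

Together with (3.6), this gives $\sum_i\sum_{\alpha\in G^d}|\xi_i(z_\alpha)|_{\mathbb Z}^2\le C\mathsf D(\Xi)$. The box $G^d$ omits only $o(n^d)$ flat tuples, so (a) applied to each $\xi_i$ proves (3.8). □

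**Proposition 3.2** *There is $C_0=C_0(m,\zeta,\rho)\ge1$ with the following property. Fix $K,K'\ge1$. For large $n$, with probability at least $1-e^{-K'n}$ over $(t_i)$, either $X$ is not $\rho$-spread or*

$$\mathcal L(X,\varepsilon)\le C_0^n\varepsilon^N\qquad(e^{-Kn}\le\varepsilon\le1). \tag{3.12}$$

The independence of $C_0$ from $K$ and $K'$ is essential in what follows.

**Proof** Assume that $X$ is spread and that the conclusions of Lemma 3.5 hold, with $M$ large in terms of $K$. The variable $\mathcal A[X]$ is a bi-Lipschitz linear image of the orthogonal projection of $\mathcal A$ onto $\mathcal T$. Bound the indicator of a ball of radius $C\varepsilon\sqrt n$ by $C^n$ times a Gaussian of width $\varepsilon$. Fourier inversion gives

$$\mathcal L(X,\varepsilon)\le C^n\varepsilon^N\int_{\mathcal T}\big|\mathbb Ee^{2\pi i\langle\mathcal A,\Xi\rangle}\big|\,e^{-\pi\varepsilon^2\|\Xi\|^2}\,d\Xi.$$

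Let $\tilde\zeta$ be the difference of two independent copies of $\zeta$. Then $|\mathbb Ee^{2\pi it\zeta}|\le\exp(-c\,\mathbb E|t\tilde\zeta|_{\mathbb Z}^2)$. Moreover, $m!\,\Xi_\alpha$ is a bounded integer multiple of the coefficient of $\zeta_\alpha$ in $\langle\mathcal A,\Xi\rangle$. So the characteristic function has modulus at most $\exp(-c\,\mathbb E\,\mathsf D(m!\tilde\zeta\,\Xi))$.

Restrict this expectation to an event $c\le|\tilde\zeta|\le C$ of positive probability, apply Jensen's inequality, and rescale $\Xi$. It remains to prove that

$$\int_{\mathcal T}\exp\big(-c\mathsf D(\Xi)-c\varepsilon^2\|\Xi\|^2\big)\,d\Xi\le C^n. \tag{3.13}$$

The region where $\mathsf D(\Xi)>Mn^2$ or $\|\Xi\|>R$ contributes at most $e^{-cMn^2}(C/\varepsilon)^N\le1$.

On the remaining region, use Lemma 3.6 and rescale its preimage by $n^{d/2}$. Then $\Xi=n^{-d/2}\Psi\xi$, where $\|\xi\|\le R^3$ and

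$$\psi(\xi):=\sum_i\min(\|\xi_i\|^2,\gamma^2n^d)\le C\mathsf D(\Xi).$$

The kernel of $\Psi$ has bounded dimension, and $\psi(\xi+\xi')\le2\psi(\xi)+2$ when $\|\xi'\|\le1$. Integrating also over a unit ball in each fiber, we bound this part of (3.13) by

$$C^n\int_{\|\xi\|\le2R^3}e^{-c\psi(\xi)}\,d\xi\le C^n\big(C+CR^{3s}e^{-c\gamma^2n^d}\big)^n.$$

Since $d\ge2$, the second term in the parentheses tends to zero. This proves (3.13). □

### 3.4 Witnesses avoid the exceptional set

Fix $\rho$ as in Proposition 3.1. Let $C_0$ be the constant of Proposition 3.2 for a sufficiently small spread parameter $\rho'$, depending only on $\rho$.

For bounded matrices with $\|X-X'\|\le\varepsilon$, and $b\ge1$, the Lipschitz bound and a covering of a ball give

$$\mathcal L(X,b\varepsilon)\le(Cb)^{sn}\mathcal L(X',\varepsilon). \tag{3.14}$$

Call a frame $X$ *$\varepsilon$-diffuse* if $\mathcal L(X,\varepsilon)\le C_1^n\varepsilon^N$. Using (3.14), choose $C_1\ge1$ so that $X$ is $\varepsilon$-diffuse whenever some matrix within distance $\varepsilon$ satisfies the inequality in (3.12). Every frame is $\varepsilon$-diffuse for $\varepsilon\ge1$.

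**Proposition 3.3** *Fix $K\ge1$ and put $\varepsilon_*=e^{-Kn}$. With high probability, for every $\mathcal B\in\mathbb T$ with $\|\mathcal B-\mathcal A\|\le\varepsilon_*$, every frame of the span of every witness of $\mathcal B$ is $\varepsilon_*$-diffuse.*

**Proof** Work on $\Omega$ and the event of Proposition 3.1. Suppose that such a frame $X$ is not $\varepsilon_*$-diffuse. Then, for one of the $O(Kn)$ numbers $\varepsilon=2^k\varepsilon_*<1$, it is $2\varepsilon$-diffuse but not $\varepsilon$-diffuse. Fix $\varepsilon$ and $r$.

In (3.2), shrink $U_j$ until $\dim U_j=\dim W_{I_j}=:r_j$, and identify it with a subspace of $H$ through $X^{\otimes d}$. Let $Q_j$ be a frame of $W_{I_j}$. Then $X_{I_j}=Q_jL_j$, where $L_j$ has operator norm at most one. Put $Y=\bar{\mathcal B}[X]$. By (3.2), the restriction of $Y_{I_j}$ to $U_j$ equals $Q_jB_j$ for a bounded matrix $B_j$.

Given the partition, $(X,Y)$ is a Lipschitz function of three groups of bounded data:

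1. the matrices $L_j,B_j$ and orthonormal bases of $H$ adapted to the $U_j$, which involve $O(1)$ parameters;
2. the matrices $Q=(Q_j)$, which have $D=\sum r_j|I_j|$ entries;
3. the $sn-D$ components of the $Y_i$, $i\in I_j$, orthogonal to $U_j$.

Consider the deterministic set of all such data for which $X$ is $\rho$-spread, $2\varepsilon$-diffuse and not $\varepsilon$-diffuse. Fix the partition, the dimensions, and a cell of diameter $c\varepsilon$ for the first group. There are at most $C^n\varepsilon^{-C}$ choices. Fix matrices $L_j$ from this cell.

Take a maximal $\varepsilon$-separated set of the possible $Q$. The balls of radius $c\varepsilon$ around its members are disjoint. For $Q'$ in one of these balls, let $X'$ have blocks $Q_j'L_j$. If $c$ is small, $X'$ is $\rho/2$-spread. By the choice of $C_1$, it violates (3.12).

Write the rows of $\sqrt nX'$ as $t_iu_i$, where $t_i$ is $\sqrt n$ times the length of row $i$ of $Q'$. Then $\|u_i\|\le1$ and $\sum t_i^2\le Cn$. By Markov's inequality, $u$ is $\rho'$-spread. On parts with $r_j=0$, we set $u_i=0$ and omit $t_i$ from this sum.

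Now give $Q'$ independent $N(0,1/n)$ entries. Conditionally on the directions of its rows, the $t_i$ are independent chi variables. Where $u_i=0$ we may supply an auxiliary chi variable. Proposition 3.2 shows that the union of our balls has Gaussian measure at most $e^{-K'n}$. Each ball has measure at least $C^{-n}\varepsilon^D$, because its center has bounded norm and $D\le4n$. So there are at most

$$C^ne^{-K'n}\varepsilon^{-D}$$

balls.

The third group has an $\varepsilon$-net of size $(C/\varepsilon)^{sn-D}$. Altogether, the pairs $(X,Y)$ under consideration have a $C\varepsilon$-net of size at most $C^ne^{-K'n}\varepsilon^{-sn-C}$, consisting of pairs whose frames are $2\varepsilon$-diffuse.

A witness at this scale forces $\|\bar{\mathcal A}[X_0]-Y_0\|\le C\varepsilon$ for some net point $(X_0,Y_0)$. By (3.14), the intersection of this event with $\Omega$ has probability at most $C^n\varepsilon^N$. By (2.3), the total probability is at most

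$$C^ne^{-K'n}\varepsilon^{-C}\le C^ne^{(CK-K')n}.$$

Choose $K'$ large in terms of $K$, and sum over $r$ and the scales. □

### 3.5 The simple spectrum theorem

**Theorem 3.1** *Fix $m\ge3$ and a real subgaussian variable $\zeta$ with mean zero and variance one. Let $\mathcal A$ be the random tensor (2.1) in $\mathbb T=T^m(\mathbb R^n)$ or $\mathbb T=S^m(\mathbb R^n)$. There are $c,K,n_0>0$, depending only on $m$ and $\zeta$, such that for $n\ge n_0$ the following statements hold together with probability at least $1-e^{-cn}$.*

*(i) Every $\mathcal B\in\mathbb T$ with $\|\mathcal B-\mathcal A\|\le e^{-Kn}$ has simple E-spectrum and simple CZ-spectrum.*

*(ii) Every such $\mathcal B$ has exactly $((m-1)^n-1)/(m-2)$ complex eigenlines and finitely many CZ-eigenpairs.*

*(iii) The CZ-eigenvalues of any two different CZ-eigenvectors of $\mathcal A$ differ by at least $e^{-(m+2)Kn}$.*

**Proof** Put $\varepsilon=e^{-Kn}$.

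(i) Every $r$-dimensional subspace has a frame in which some $r$ rows form a lower triangular matrix with positive diagonal. Given the rows, this frame is unique. Fix $r\le4$ and one of the at most $n^4$ choices of rows.

Let $Z$ be the set of pairs $(X,Y)$ with the following properties. For some $\mathcal B\in\mathbb T$, the matrix $X$ is such a frame for the span of an independent witness of $\mathcal B$, and $Y=\bar{\mathcal B}[X]$ has norm at most $C$.

Whether given vectors in the complex column space of $X$ form a witness depends only on $X$ and $Y$. So each fiber of $(X,\mathcal B)\mapsto(X,Y)$ over $Z$ is a whole affine space of dimension $\dim\mathbb T-N$. Lemma 3.2 gives

$$\dim Z\le N-1.$$

Introduce as extra variables the $O(1)$ coordinates of the witness in the frame, together with its eigenvalues and the multipliers in (1.1). The witness conditions, and the condition that $Y$ lies in the range described in Sect. 2, form a Boolean combination of $O(n)$ sign conditions of bounded degree. By Lemma 2.1, $Z$ is covered by $C^n\varepsilon^{-(N-1)}$ sets of diameter $\varepsilon$.

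In each covering set that contains a pair with an $\varepsilon$-diffuse frame, choose one such pair $(X_0,Y_0)$. Suppose that $\Omega$ and the conclusions of Propositions 3.1 and 3.3 hold, but (i) fails. Then $\|\bar{\mathcal A}[X_0]-Y_0\|\le C\varepsilon$ for one of the chosen pairs. By (3.14), the probability of this is at most

$$C^n\varepsilon^{-(N-1)}\varepsilon^N=C^ne^{-Kn}.$$

The constant $C$ does not depend on $K$. Taking $K$ large proves (i).

(ii) Let $F$ be the map of $\mathcal B$. Since $F$ has no nonzero complex zero, the system $F(x)=x$ has no solution at infinity. Its Jacobian is $-I$ at the origin. At a nonzero solution, the Jacobian sends $x$ to $(d-1)x$, and it is invertible modulo $x$ by nondegeneracy. By Bézout's theorem there are exactly $d^n$ solutions. Each eigenline contains $d-1$ nonzero solutions, so there are $(d^n-1)/(d-1)$ eigenlines.

Each CZ-eigenvector gives an isolated point of the projective variety of eigenlines of a principal subtensor. There are finitely many such points.

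(iii) Work on $\Omega$ and the event in (i). Let $(\lambda,x)$ and $(\lambda',y)$ be CZ-eigenpairs of $\mathcal A$ with $h=\|x-y\|>0$. We first show that

$$h\ge c\varepsilon/\sqrt n. \tag{3.15}$$

We may assume that $h\le1/2$.

Suppose that the supports differ, say $x_i>0=y_i$. Then $x_i\le h$. Obtain $x'$ from $x$ by setting this coordinate to zero and normalizing. Put $w=\lambda x-F(x)$. By (2.5), there is a symmetric $\mathcal E$ with

$$\|\mathcal E\|\le C\sqrt n\,h,\qquad(\mathcal A+\mathcal E)x'^{\,d}=\lambda x'-w.$$

Then $x'$ is a CZ-eigenvector of $\mathcal A+\mathcal E$ with $x_i'=w_i=0$. So (i) gives (3.15).

Suppose instead that both supports equal $P$. Let $v$ be the normalized component of $y$ orthogonal to $x$. Taylor expansion of $F(y)_P=\lambda'y_P$, together with $|\lambda'-\lambda|\le C\sqrt n\,h$, shows that the component $g$ of $(F'(x)v-\lambda v)_P$ orthogonal to $x$ has norm at most $C\sqrt n\,h$. Apply (2.6) with $\ell=x$, $\ell_1=v$ and $-g$ in place of $g$. This perturbation has norm at most $C\sqrt n\,h$. It keeps $x$ as a CZ-eigenvector and makes it degenerate, so (3.15) follows again.

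Finally, choose $\ell$ with $\ell^Tx=1$, $\ell^Ty=0$ and $\|\ell\|\le C/h$. Apply (2.5) with $g=(\lambda'-\lambda)x$. For the perturbed tensor, both $x$ and $y$ have CZ-eigenvalue $\lambda'$. Hence $C|\lambda-\lambda'|h^{-m}>\varepsilon$, and (3.15) gives

$$|\lambda-\lambda'|\ge c\,\varepsilon^{m+1}n^{-m/2}\ge\varepsilon^{m+2}.\qquad\square$$

## 4 Applications and examples

In this section, $m\ge3$ is fixed and $n$ is large.

**Example 4.1** Consider Algorithm 3.1 of [20]. By Theorem 3.1, its finiteness hypothesis holds for all but a fraction $e^{-cn}$ of the sign tensors, and each CZ-eigenvalue then has exactly one CZ-eigenvector.

For these tensors, the step condition $0<\delta<\lambda_i-\lambda_{i-1}$ holds for all $i$ as soon as $0<\delta<e^{-(m+2)Kn}$. The algorithm divides $\delta$ by five whenever its gap test fails. With a fixed initial $\delta$ and exact solutions of the subproblems, it therefore makes only $O(n)$ such reductions in the whole run. This does not bound the order of the semidefinite relaxations.

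**Example 4.2** Consider the forms

$$f(x)=\sum_{i_1\le\dots\le i_m}\pm\,x_{i_1}\cdots x_{i_m}.$$

With independent uniform signs, $f=\mathcal Ax^m$ for the symmetric model (2.1), where $k_\alpha$ is the number of distinct rearrangements of $\alpha$. Since $\nabla f=m\mathcal Ax^d$, a singular point of $\{f=0\}$ is an eigenvector with $\lambda=0$. Thus all but a fraction $e^{-cn}$ of these forms define smooth hypersurfaces in $\mathbb{CP}^{n-1}$.

**Example 4.3** For a random symmetric sign tensor, the restriction of $\mathcal Ax^m$ to the unit sphere is, up to scaling, a pure spherical spin glass Hamiltonian with sign couplings. Its critical points are the real unit eigenvectors. Its Hessian at $x$ is the compression of $m(F'(x)-\lambda I)$ to $x^\perp$. So, with probability at least $1-e^{-cn}$, it is a Morse function, and critical points that are neither equal nor antipodal have different critical values.

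**Example 4.4** The assumption of mean zero cannot simply be omitted from Theorem 3.1. If all entries lie in $\{-1,-2\}$, then every coordinate vector $e_i$ is a CZ-eigenvector with CZ-eigenvalue $a_{i\cdots i}$. For $n\ge3$, two of these values coincide.

## 5 Conclusions

For every fixed order $m\ge3$, we have shown that random tensors with independent, identically distributed, centered subgaussian free entries of variance one have simple E-spectrum and simple CZ-spectrum, except with exponentially small probability. The result covers symmetric and nonsymmetric tensors and needs no density assumption. It establishes the finiteness hypothesis of [20] for almost all sign tensors, together with a bound on the gaps. The best constant in the exponent is not determined here. Adjacency tensors of random hypergraphs, which have nonzero mean and prescribed zero entries, are outside the scope of the theorem.
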